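\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\left(#1\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\KL}{\operatorname{KL}}

\title{The cost of validating a black-box verbal autopsy algorithm without labels: two blocks versus three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of measuring the error rate of a black-box classifier from unlabelled observations, and ask how many times the classifier must be run. The input string divides into blocks which are conditionally independent given the latent class, and each block carries a known signal about that class, of strength $\gamma$.

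Our motivation is verbal autopsy, in the framework of Liley, Higgins and Cowan. There the classifier assigns causes of death, and may be a physician or a large language model, so that each use of it is expensive.

A direct estimator attains precision $\eps$ with order $\gamma^{-4}\eps^{-2}$ calls. With two blocks and at least three classes, we show that the minimax number of calls is $\gamma^{-2}\eps^{-2}\min\{\gamma^{-2},\eps^{-1}\}$ up to logarithmic factors, even if calls are adaptive and made on arbitrary strings. With three or more blocks, we show that $\gamma^{-2}\eps^{-2}+\eps^{-4}$ calls suffice up to logarithmic factors, which is optimal whenever $\gamma\le\eps$. At $\gamma=\eps$ the three costs are $\eps^{-6}$, $\eps^{-5}$ and $\eps^{-4}$. A third block thus gives a polynomial saving in a problem for which two blocks already give identifiability.
\end{abstract}

\section{Introduction}

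Suppose that we hold a sample of strings $A$, each generated by one of $r$ unobserved classes $D$, together with an algorithm $V$ which reads a string and returns a guess at its class. We may run $V$ on any string we like, but cannot see how it works. We wish to know how often it is wrong, and to run it as few times as possible in finding out.

In verbal autopsy (VA), the string is a set of answers given by relatives of a person who has died, and the class is the cause of death (CoD) \citep{byass19}. Verified causes are rarely available. \citet{liley25} proposed using unlabelled interviews to calibrate the `probbase', the matrix of answer probabilities given each CoD, on the assumption that the questions fall into conditionally independent blocks. They treat the VA algorithm as an arbitrary function, so as to accommodate expert reasoning and language models. Their guarantees for viability and imputation error presume that this function returns the true posterior once it is given the true probbase. Their coherence criterion needs no such presumption, but they found it to converge too slowly for use.

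This leaves a natural next question. Once the probbase has been calibrated, what does it cost to find out whether the algorithm is any good? We measure cost by the number of \emph{calls} to the algorithm. Archived interviews can be re-read freely, whereas every physician review or language model evaluation must be paid for.

In this work we determine this cost, up to logarithmic factors, for two blocks. We also determine it for any larger number of blocks when the signal in the probbase is weak relative to the required precision. The two answers differ.

In section~\ref{sec:heuristics} we state our assumptions and explain where the cost comes from, and in section~\ref{sec:review} we review related work. Section~\ref{sec:methods} specifies our estimators and gives upper bounds, lower bounds and a robustness result. Section~\ref{sec:discussion} discusses limitations and open questions. Proofs are in Appendix~\ref{apx:proofs}.

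\subsection{General heuristics and main assumptions}
\label{sec:heuristics}

Let the CoDs be $d_1,\dots,d_r$, and let the questions be partitioned into known blocks $B_1,\dots,B_b$, where $r,b\ge2$. Our first assumption is the factorisation used by \citet{liley25}.

\begin{assumption}
\label{asm:ci}
The answer sets $A_{B_1},\dots,A_{B_b}$ are mutually independent given $D$.
\end{assumption}

The second expresses what a calibrated probbase $q_{kj}=\PP(A_k=1\mid D=d_j)$ gives us.

\begin{assumption}
\label{asm:w}
For some $\gamma\in(0,1]$, and each block $\ell$ and cause $j$, we know a weight $w_{\ell j}$, a function of $A_{B_\ell}$, such that
\[
\E(w_{\ell j}\mid D)=\ind{D=d_j}\qquad\text{and}\qquad |w_{\ell j}|\le 1/\gamma .
\]
\end{assumption}

If the probbase rows in a block, together with a row of ones, have rank $r$, then some linear combination of them is the $j$th unit vector. The same combination of the indicators $\ind{A_k=1}$ and the constant $1$ is a weight. The strength $\gamma$ is small when some causes have nearly the same answer probabilities. Dependence within blocks remains unknown and unrestricted.

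A weight acts as a noisy label, with variance up to $\gamma^{-2}$, for the \emph{other} blocks of its interview. It cannot label its own block, since its noise is correlated with that block. Hence no weight labels the whole input of $V$. The direct remedy is to assemble an input from parts of two interviews, and to label each part using what was left behind. This multiplies two weights, so precision $\eps$ costs $\gamma^{-4}\eps^{-2}$ calls.

To do better, we use only one weight per call. Such calls let us learn, for each block, an approximation to its distribution given the CoD. After a correction, the remaining error is a multilinear form in the approximation errors of the blocks. With two blocks this form is a matrix, which can have $\eps^{-2}$ singular values of size $\eps$, and resolving so many weak directions is expensive. With three blocks it is a three-way array. We show that every such array splits into three parts, each of which can be controlled cheaply through one block.

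\begin{theorem*}[informal]
Suppose that $r\ge3$ and $\gamma\le\eps$. Up to logarithmic factors, estimating the error rate of an arbitrary VA algorithm to within $\eps$ takes $\gamma^{-2}\eps^{-3}$ calls with two blocks, and $\gamma^{-2}\eps^{-2}$ calls with three or more.
\end{theorem*}

\subsection{Notation}

An interview is a string $A\in\{0,1,NA\}^s$. The frequencies $\pi_j=\PP(D=d_j)>0$ are known. A VA algorithm $V$ maps strings, possibly with missing entries, to distributions over CoDs; any probbase it uses is fixed and regarded as part of $V$. For a known loss $\mathcal{L}$ with values in $[0,1]$, our target is the risk
\[
\psi=\E\,\mathcal{L}(V(A),D).
\]
Examples are the error rate of the most probable cause, entries of the confusion matrix, and the rescaled Brier score.

\begin{definition}
An \emph{audit} receives $\pi$, the blocks, the true probbase, the weights and $n$ independent unlabelled interviews. It calls $V$ on at most $N$ strings, chosen in any randomised and adaptive way, and returns an estimate $\hat\psi$. We denote by $N_b(\gamma,\eps)$ the least $N$ such that, for some $n$, an audit achieves $\PP(|\hat\psi-\psi|\le\eps)\ge2/3$ for every $s$, $V$ and $\mathcal{L}$, and every distribution and set of weights satisfying assumptions~\ref{asm:ci} and~\ref{asm:w} with $b$ blocks.
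\end{definition}

Thus $n$ may be arbitrarily large but may not depend on $s$. This rules out tabulating all possible answers to a block.

We write $[K]=\{1,\dots,K\}$ and $m=\lceil\gamma^{-2}\rceil$, and take $\eps\le1/2$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. Positive constants $c,C$ may change between occurrences and depend at most on $\pi$ and $b$.

\section{Related work}
\label{sec:review}

Estimation of error rates without labels goes back at least to \citet{dawid79}, and was formulated for general predictors by \citet{donmez10}. The closest result to our setting is that of \citet{steinhardt16}, who estimate risk from three conditionally independent views at a rate independent of dimension. They require the loss to be given explicitly as a label-free term plus a sum, or a sum of products, of single-view terms. The error rate of a black box comes with no such decomposition.

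Weights as in assumption~\ref{asm:w} are standard in learning from noisy labels \citep{natarajan13}, and \citet{bonhomme16} use weights computed from some measurements to recover the component distributions of another. \citet{hanada26} use corrected labels to assess calibration, assuming that annotation errors do not depend on the predictor's output given the class. This generally fails when the predictor reads the answers from which the labels are made. Without such an assumption, \citet{polo24} obtain Fr\'echet bounds on performance rather than point estimates.

Recombining components of independent observations is the principle of product-form estimators \citep{kuntz22}, and using only some of the combinations gives an incomplete U-statistic \citep{blom76}. Our direct estimator combines these ideas with weights, and we regard it only as a baseline. \citet{gopalan25} study the expectation of a known function under a product of two distributions held by different parties. They count bits of communication, and obtain savings through a debiasing step.

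\subsection{Relation to our methods}

These works do not treat the number of calls to an unknown classifier as a resource separate from the sample, and we know of no earlier bound which improves on the direct estimator in this respect.

Several of our tools are borrowed. The two-block estimator uses a regularised form of the skeleton approximation of a matrix \citep{goreinov97}. The three-block estimator uses approximation in cut norm \citep{frieze99} and a fit modelled on the matrix Dantzig selector \citep{candes11}. It ends with a correction of the kind used in doubly robust estimation \citep{robins94} and by \citet{gopalan25}. Our hard instance is built from a high-dimensional random geometric graph, of the general type studied by \citet{bubeck16}. The main new steps are the reduction and adaptive lower bound in Lemmas~\ref{lem:reduce}--\ref{lem:hard}, and the use of the decomposition in Lemma~\ref{lem:split} to save calls.

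\section{Theoretical analysis}
\label{sec:methods}

\subsection{Direct estimation}

Fix a cause $d_j$. Write $f(a)=\mathcal{L}(V(a),d_j)$, so that one evaluation of $f$ costs one call, and write $w_\ell=w_{\ell j}$. Let $\mu_\ell$ be the distribution of $A_{B_\ell}$, and put
\[
\alpha_\ell(y)=\PP(D=d_j\mid A_{B_\ell}=y),\qquad \nu_\ell(y)=\alpha_\ell(y)\mu_\ell(y).
\]
We extend $f$ multilinearly: a signed measure in place of a block means that the block is integrated against it. By assumption~\ref{asm:ci},
\begin{equation}
F:=f(\nu_1,\dots,\nu_b)=\pi_j^{b-1}\,\E\{f(A)\ind{D=d_j}\}. \label{eq:target}
\end{equation}
The risk is the sum over $j$ of $\pi_j^{1-b}F$. By Markov's inequality, it suffices to estimate each $F$ with mean absolute error $c\eps$. Merging blocks preserves both assumptions, so upper bounds for $b$ blocks also hold for more than $b$.

Let $S$ be a nonempty set of blocks, let $\ell\notin S$, and let $g$ be a function of the answers in the blocks of $S$. Our assumptions give
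\begin{equation}
\E(w_\ell\, g)=\E\{\ind{D=d_j}g\}=\pi_j^{1-|S|}\,g\big((\nu_{\ell'})_{\ell'\in S}\big). \label{eq:label}
\end{equation}

For $b=2$, write $A=(Y,Z)$. Given two separate groups of $m$ interviews, $(Y_i,Z_i)$ and $(Y'_t,Z'_t)$, the statistic
\[
\frac1{m^2}\sum_{i,t\in[m]} w_2(Z_i)\,w_1(Y'_t)\,f(Y_i,Z'_t)
\]
is unbiased for $F$ by~\eqref{eq:label}. A summand is bounded by $\gamma^{-2}$, and its conditional mean given either interview by $\gamma^{-1}$. The variance is therefore at most $2\gamma^{-2}/m+\gamma^{-4}/m^2\le3$. Averaging $k^2$ independent copies gives the \emph{direct estimator}, which has mean absolute error at most $\sqrt3/k$ and uses $m^2k^2$ calls.

One factor of $\gamma^{-2}$ is unavoidable. With only two causes, the other can be removed by an elementary identity.

\begin{theorem}
\label{thm:floor}
For all $b,r\ge2$ and $\gamma,\eps\le c$ we have $N_b(\gamma,\eps)\ge c\,\gamma^{-2}\eps^{-2}$. If $r=2$, then $N_b(\gamma,\eps)\le C\gamma^{-2}\eps^{-2}$.
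\end{theorem}

\subsection{Two blocks}

Let $k$ be a positive integer and $K=k^2$. Each step below uses new interviews.

\begin{enumerate}
\item Take reference blocks $Y_1,\dots,Y_K$ and $Z_1,\dots,Z_K$ from $2K$ different interviews. Evaluate the matrix $W_{it}=f(Y_i,Z_t)$.
\item For each of $mK$ interviews $(Y,Z)$, draw $t_1,\dots,t_k$ independently and uniformly from $[K]$, and form the vector
\[
k\,w_2(Z)\sum_{u=1}^k f(Y,Z_{t_u})\,\mathbf{e}_{t_u}\in\R^K ,
\]
where $\mathbf{e}_t$ is the $t$th unit vector. Let $\hat\phi$ be the average of these vectors. It estimates $\phi=(f(\nu_1,Z_t))_t$.
\item Exchange the roles of the blocks to obtain an estimate $\hat\chi$ of $\chi=(f(Y_i,\nu_2))_i$.
\end{enumerate}
Our estimator is
\[
\hat F_2=\hat\phi^{\,T}W^T(WW^T+KI)^{-1}\hat\chi .
\]

\begin{theorem}
\label{thm:two}
The estimator $\hat F_2$ uses $k^4+2mk^3$ non-adaptive calls and $2(m+1)k^2$ interviews, and $\E|\hat F_2-F|\le10/k$. Consequently, for all $b\ge2$,
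\[
N_b(\gamma,\eps)\le \frac{C}{\gamma^2\eps^2}\min\left\{\frac1{\gamma^2},\frac1\eps\right\}.
\]
\end{theorem}

The factor $1/\eps$ might seem to be a defect of this particular estimator. In fact both terms in the minimum are needed.

\begin{theorem}
\label{thm:lower}
If $r\ge3$ and $\gamma,\eps\le c$, then
\[
N_2(\gamma,\eps)\ge \frac{c}{\gamma^2\eps^2}\min\left\{\frac1{\gamma^2},\ \frac1{\eps\log^3(1/(\gamma\eps))}\right\}.
\]
\end{theorem}

Apart from logarithms, the best precision available from $N\ge\gamma^{-2}$ calls is therefore
\[
\min\{(N\gamma^2)^{-1/3},\ (N\gamma^4)^{-1/2}\}.
\]
It improves at a cube-root rate until $N$ is about $\gamma^{-8}$, and only then does the direct estimator become optimal. The hard questionnaires are short: against an audit with $n$ interviews they have $O(r+\log(n/(\gamma\eps)))$ questions.

\subsection{Three blocks}
\label{sec:three}

For any signed measures $\tilde\nu_\ell$, multilinearity gives
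\begin{equation}
F=\sum_{S\subsetneq[3]}(-1)^{|S|}f(\nu_S,\tilde\nu_{-S})
+f(\nu_1-\tilde\nu_1,\ \nu_2-\tilde\nu_2,\ \nu_3-\tilde\nu_3), \label{eq:expand}
\end{equation}
where $f(\nu_S,\tilde\nu_{-S})$ uses $\nu_\ell$ for $\ell\in S$ and $\tilde\nu_\ell$ otherwise. If the $\tilde\nu_\ell$ are known, each of the seven terms in the sum needs at most one weight, by~\eqref{eq:label}. We must choose $\tilde\nu_\ell$ which make the last term small, and which have bounded mass so as not to inflate the variance of the others.

We regard a $K\times K\times K$ array $T$ as a trilinear form. Its first Gram matrix $\Gr_1(T)$ is the symmetric matrix with
\[
z^T\Gr_1(T)z=\|T(z,\cdot,\cdot)\|_F^2 ,
\]
and $\Gr_2(T)$ and $\Gr_3(T)$ are defined similarly. Let $\|T\|_\square$ be the maximum of $|T(z_1,z_2,z_3)|$ over vectors with all entries in $[-K^{-1/2},K^{-1/2}]$. The choice of $\tilde\nu_\ell$ rests on the following lemma.

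\begin{lemma}
\label{lem:split}
Let $G_1,G_2,G_3$ be positive definite, with $\Gr_\ell(T)\preceq2G_\ell$. There is an array $H$ such that
\begin{equation}
T(z_1,z_2,z_3)=H(G_1z_1,z_2,z_3)+H(z_1,G_2z_2,z_3)+H(z_1,z_2,G_3z_3) \label{eq:split}
\end{equation}
and the following holds for each $\ell$. If $\sum_tx_tx_t^T\preceq G_\ell$, and $H_t$ is the matrix obtained by placing $x_t$ in argument $\ell$ of $H$, then
\[
\sum_tH_tH_t^T\preceq\tfrac12I\qquad\text{and}\qquad\sum_tH_t^TH_t\preceq\tfrac12I .
\]
\end{lemma}

These two inequalities control a random combination of the $H_t$ in operator norm, with only logarithmic dependence on dimension. This is where the third block enters. With two blocks the $H_t$ would be vectors, and the analogous argument would bound $\sum_tH_tH_t^T$ but not its trace $\sum_tH_t^TH_t$.

Take $K\ge2$ large enough that $\lambda:=32\log(K)/K\le1$. Again, each step uses new interviews.

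\begin{enumerate}
\item \emph{References.} Take blocks $Y^\ell_1,\dots,Y^\ell_K\sim\mu_\ell$, for $\ell\in[3]$, from $3K$ different interviews. They define an array
\[
T_{i_1i_2i_3}=K^{-3/2}f(Y^1_{i_1},Y^2_{i_2},Y^3_{i_3}),
\]
which we evaluate only in part.

\item \emph{Probes.} For each $\ell$ and each $t\in[K]$, independently choose a `probe' $P_{\ell t}$, consisting of one uniformly chosen reference for each of the other two blocks. Evaluate
\[
x_{\ell t}=K^{-1/2}\big(f(P_{\ell t},Y^\ell_i)\big)_{i\in[K]},
\qquad G_\ell=\frac1K\sum_tx_{\ell t}x_{\ell t}^T+\lambda I ,
\]
where the arguments of $f$ are understood to be placed in block order.

\item \emph{Decomposition.} Evaluate $K^2$ entries of $T$, drawn uniformly with replacement. Let $\hat T$ be the array whose entries are those of $KT$ multiplied by the number of times they were drawn. Let $T'$ minimise $\|T'-\hat T\|_\square$ subject to $\Gr_\ell(T')\preceq2G_\ell$ for all $\ell$. Apply Lemma~\ref{lem:split} to $T'$ to obtain $H$, and let $H_{\ell t}$ be $H$ with $x_{\ell t}$ in argument $\ell$.

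\item \emph{Fitting.} Let $y_{\ell t}$ be the average of $w_{\ell'}f(P_{\ell t},A_{B_\ell})$ over $m$ interviews $A$, for some $\ell'\ne\ell$, using different interviews for each $(\ell,t)$. Let $\tilde a_\ell$ minimise
\[
\Delta_\ell(z)=\Big\|\frac1K\sum_t\big(y_{\ell t}-\ip{x_{\ell t}}{z}\big)H_{\ell t}\Big\|
\]
over $z\in[0,K^{-1/2}]^K$. Let $\tilde\nu_\ell$ place mass $K^{-1/2}\tilde a_{\ell i}$ at $Y^\ell_i$ for each $i$.

\item \emph{Correction.} For each $S\subsetneq[3]$, estimate $f(\nu_S,\tilde\nu_{-S})$ by averaging $mK$ independent copies of
\[
\pi_j^{|S|-1}\,w_{\ell'}\ \Big(\prod_{\ell\notin S}\sqrt K\,\tilde a_{\ell i_\ell}\Big)\ f\big((A_{B_\ell})_{\ell\in S},(Y^\ell_{i_\ell})_{\ell\notin S}\big).
\]
Here $A$ is a new interview, $\ell'\notin S$, and the $i_\ell$ are independent and uniform on $[K]$. When $S$ is empty, the first two factors are omitted.
\end{enumerate}
Let $\hat F_3$ be the sum of these seven estimates, with the signs in~\eqref{eq:expand}.

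\begin{theorem}
\label{thm:three}
The estimator $\hat F_3$ uses at most $4K^2+10mK$ non-adaptive calls and $13mK$ interviews, and $\E|\hat F_3-F|\le C\sqrt{\log(K)/K}$. Consequently, for all $b\ge3$,
\[
N_b(\gamma,\eps)\le C\left(\frac{\log(1/\eps)}{\gamma^2\eps^2}+\frac{\log^2(1/\eps)}{\eps^4}\right).
\]
\end{theorem}

For $\gamma\le\eps$ this is within a factor $C\log^2(1/\eps)$ of the lower bound in Theorem~\ref{thm:floor}. The algorithm may combine all three blocks in any way, yet it can be audited almost as cheaply as if one block had been withheld from it to serve as a label.

\subsection{Robustness to assumptions}

In practice the weights come from an estimated probbase, and the blocks are only approximately independent. Although our estimators involve inverting ill-conditioned matrices, they do not amplify the resulting errors.

\begin{theorem}
\label{thm:robust}
In place of assumptions~\ref{asm:ci} and~\ref{asm:w}, suppose that $|w_\ell|\le1/\gamma$ and that, for some $\eta\le1$,
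\[
\big|\E(w_\ell\mid D,A_{-B_\ell})-\ind{D=d_j}\big|\le\eta\quad\text{for each }\ell ,
\]
where $A_{-B_\ell}$ denotes the answers outside $B_\ell$. Suppose also that the distribution of $A$ given $D=d_j$ is within total variation distance $\eta$ of the product of its block marginals. Then, as estimators of the right-hand side of~\eqref{eq:target}, $\hat F_2$ and $\hat F_3$ have mean absolute errors at most $C(1/k+\eta)$ and $C(\sqrt{\log(K)/K}+\eta)$ respectively.
\end{theorem}

With three full-rank blocks, the probbase can itself be estimated by moments, up to the labelling of causes \citep{anandkumar12,liley25}. This requires interviews but no calls.

\section{Discussion}
\label{sec:discussion}

\subsection{Summary of findings}

Table~\ref{tab:summary} collects our bounds. Three blocks are usually assumed in latent class analysis to obtain uniqueness of a tensor decomposition \citep{kruskal77}. Here the weights already identify the risk from two blocks, and the third block has a different use: it lowers the number of calls by a factor of about $1/\eps$ when $\gamma\le\eps$.

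\begin{table}[h]
\centering
\begin{tabular}{ll|ll}
Causes & Blocks & Calls sufficient & Shown to be optimal\\ \hline
$r=2$ & $b\ge2$ & $\gamma^{-2}\eps^{-2}$ & always\\
$r\ge3$ & $b=2$ & $\gamma^{-2}\eps^{-2}\min\{\gamma^{-2},\eps^{-1}\}$ & always\\
$r\ge3$ & $b\ge3$ & $\gamma^{-2}\eps^{-2}+\eps^{-2}\min\{\gamma^{-4},\eps^{-2}\}$ & if $\gamma\le\eps$
\end{tabular}
\caption{Number of calls to estimate the risk to within $\eps$, for fixed $\pi$ and $b$ and small $\gamma$ and $\eps$. Constants are omitted, as are logarithmic factors in the last two rows.}
\label{tab:summary}
\end{table}

\subsection{Practicalities}

Our estimators fix all their calls in advance, so the assembled interviews can be sent for review in a single batch. They use of order $\gamma^{-2}\eps^{-2}$ real interviews, up to a logarithm, whatever the length of the questionnaire. Some assembled interviews will be medically implausible. The algorithm need not respond sensibly to these, provided that it is the same function throughout.

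The estimator $\hat F_2$ requires only one linear solve. We do not claim that step 3 of $\hat F_3$ is computationally efficient. It can be avoided by evaluating all $K^3$ entries and taking $T'=T$. This leaves only linear algebra and convex minimisation, but raises the additive term from $\eps^{-4}$ to $\eps^{-6}$, up to logarithms.

Our constants grow polynomially as causes become rare, and we have not optimised them or evaluated the estimators empirically. The lower bounds concern worst-case algorithms, and an algorithm of known form may be much cheaper to audit.

\subsection{Wider scope}

The results apply to any classifier whose inputs come from conditionally independent sources, each with a weak known relation to the class. We leave open the exact cost when $b,r\ge3$ and $\eps<\gamma$, the logarithmic factors in Theorems~\ref{thm:lower} and~\ref{thm:three}, and the best dependence on the number of causes.

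\setcounter{section}{0}
\renewcommand\thesection{A\arabic{section}}

\section{Proofs}
\label{apx:proofs}

\subsection{Relating to the two-block estimator}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $R=W^T(WW^T+KI)^{-1}$. For $x\ge0$ we have $x/(x^2+K)\le1/(2k)$, so the singular value decomposition of $W$ gives
\begin{equation}
\|R\|\le\frac1{2k},\qquad \|WR\|\le1,\qquad\|RW\|\le1,\qquad\|W-WRW\|\le\frac k2. \label{eq:ridge}
\end{equation}

We first bound the error of $\phi^TR\chi$. Let $a=(\alpha_1(Y_i))_i$ and $a'=(\alpha_2(Z_t))_t$, so that $|a|,|a'|\le k$. Write
\[
\phi=W^Ta/K+e,\qquad \chi=Wa'/K+e' .
\]
Given $Z_t$, the $t$th entry of $W^Ta/K$ is an average of $K$ independent variables in $[0,1]$ with mean $\phi_t$. Hence $\E|e|^2\le1$, and likewise $\E|e'|^2\le1$. Expanding and using~\eqref{eq:ridge},
\[
\left|\phi^TR\chi-\frac{a^TWa'}{K^2}\right|\le\frac1k\left(\frac12+|e|+|e'|+\frac{|e||e'|}2\right),
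\]
which has expectation at most $3/k$. The quantity $a^TWa'/K^2$ has mean $F$. Its variance is at most $2/K$, since summands sharing neither a row nor a column are independent. Therefore
\[
\E|\phi^TR\chi-F|\le(3+\sqrt2)/k .
\]

Now condition on the references. Let $v$ be one of the vectors in step 2, and let $n_t$ count how often index $t$ was drawn for it. By~\eqref{eq:label}, $\E v=\phi$. Also
\[
|\E\, v_tv_{t'}|\le mk^2\,\E\, n_tn_{t'}\le m\{1+k\ind{t=t'}\},
\]
so $\|\E\, vv^T\|_F\le2mK$. The covariance $\Sigma$ of $\hat\phi$ satisfies $0\preceq\Sigma\preceq\E\, vv^T/(mK)$, and hence $\|\Sigma\|_F\le2$. The same holds for the covariance $\Sigma'$ of $\hat\chi$, which is conditionally independent of $\hat\phi$.

We have
\[
\hat F_2-\phi^TR\chi=(\hat\phi-\phi)^TR\chi+\phi^TR(\hat\chi-\chi)+(\hat\phi-\phi)^TR(\hat\chi-\chi).
\]
The first term has conditional second moment at most $2|R\chi|^2$, and $|R\chi|\le(1+|e'|/2)/k$ by~\eqref{eq:ridge}. Its mean absolute value is thus at most $3/(\sqrt2k)$. The second term is symmetric. The third has conditional second moment
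\[
\operatorname{tr}(\Sigma R\Sigma'R^T)\le\|R\|^2\|\Sigma\|_F\|\Sigma'\|_F\le1/k^2 .
\]
In total, $\E|\hat F_2-F|\le(4+4\sqrt2)/k\le10/k$.

Finally take $k=\lceil C/\eps\rceil$. Using $\hat F_2$ if $k\le m$, and the direct estimator otherwise, costs at most $3mk^2\min\{m,k\}$ calls for each cause.
\end{proof}

\subsection{Relating to the three-block estimator}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Define
\[
H(z_1,z_2,z_3)=\int_0^\infty T(e^{-\tau G_1}z_1,\,e^{-\tau G_2}z_2,\,e^{-\tau G_3}z_3)\,d\tau .
\]
The right-hand side of~\eqref{eq:split} is minus the integral of the $\tau$-derivative of this integrand, which proves~\eqref{eq:split}.

By symmetry it suffices to prove the first inequality for $\ell=3$. Let $|z|=1$ and $\sum_t|v_t|^2\le1$, and put $M=\sum_tv_t(G_3^{-1/2}x_t)^T$. The matrix with columns $G_3^{-1/2}x_t$ has operator norm at most $1$, so $\|M\|_F\le1$. Using the Frobenius inner product, Cauchy--Schwarz and $\|e^{-\tau G_2}\|\le1$,
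\begin{align*}
\sum_tH(z,v_t,x_t)
&=\int_0^\infty\big\langle T(e^{-\tau G_1}z,\cdot,\cdot),\ e^{-\tau G_2}MG_3^{1/2}e^{-\tau G_3}\big\rangle\,d\tau\\
&\le\left(\int_0^\infty2z^TG_1e^{-2\tau G_1}z\,d\tau\right)^{1/2}
\left(\int_0^\infty\operatorname{tr}(MG_3e^{-2\tau G_3}M^T)\,d\tau\right)^{1/2}.
\end{align*}
Since $\int_0^\infty Ge^{-2\tau G}d\tau=I/2$ for positive definite $G$, this is at most $1/\sqrt2$. Maximising over the $v_t$ gives $\sum_t|H_t^Tz|^2\le1/2$.
\end{proof}

We use two standard inequalities for $K\times K$ matrices \citep{tropp15}.
\begin{itemize}
\item[(M1)] If $X_1,\dots,X_K$ are independent, with $0\preceq X_t\preceq\beta I$ and $\E X_t=I$, then $K^{-1}\sum_tX_t\succeq I/2$ with probability at least $1-Ke^{-K/(8\beta)}$. This follows from Theorem 5.1.1 there.
\item[(M2)] Let $\xi_t$ be independent, with $\E e^{u\xi_t}\le e^{u^2/2}$ for all real $u$. If fixed matrices $M_t$ satisfy $\sum_tM_tM_t^T\preceq vI$ and $\sum_tM_t^TM_t\preceq vI$, then $\E\|\sum_t\xi_tM_t\|\le\sqrt{2v\log(2K)}$. This is Theorem 4.1.1 there for Gaussian coefficients. Its proof uses only $\E e^{\xi_tX}\preceq e^{X^2/2}$ for symmetric $X$, which holds here by diagonalising $X$.
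\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Steps 2--5 use $3K^2$, $K^2$, $3mK$ and $7mK$ calls, and no string submitted depends on an earlier output. Given steps 1--4, the summands in step 5 are unbiased by~\eqref{eq:label} and bounded by $1/\gamma$. Step 5 therefore contributes mean absolute error at most $7/\sqrt K$. It remains to bound the last term of~\eqref{eq:expand}.

\emph{Passing to the references.} Let $a_\ell=K^{-1/2}(\alpha_\ell(Y^\ell_i))_i$, and let $\bar\nu_\ell$ place mass $K^{-1/2}a_{\ell i}$ at $Y^\ell_i$. For any fixed values $P$ of the other two blocks, $f(P,\bar\nu_\ell)$ is an average of $K$ independent variables in $[0,1]$ with mean $f(P,\nu_\ell)$. Hence
\begin{equation}
\E\, f(P,\nu_\ell-\bar\nu_\ell)^2\le1/K . \label{eq:pool}
\end{equation}
In the last term of~\eqref{eq:expand}, replace $\nu_\ell$ by $\bar\nu_\ell$ one block at a time. At each replacement, the signed measure in another block $\ell'$ is dominated in absolute value by $\mu_{\ell'}$ plus the empirical distribution of the references for that block. These dominating measures have mass $2$ and are independent of the references for block $\ell$. By~\eqref{eq:pool}, each replacement costs at most $4/\sqrt K$ in mean absolute value.

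After all three replacements the term equals $T(z_1,z_2,z_3)$, where $z_\ell=a_\ell-\tilde a_\ell$. The entries of $z_\ell$ lie in $[-K^{-1/2},K^{-1/2}]$. In particular $|z_\ell|\le1$ and $|T(z_1,z_2,z_3)|\le1$.

\emph{Passing from $T$ to $T'$.} Given the references, the $x_{\ell t}$ are independent, with $|x_{\ell t}|\le1$ and $\E\, x_{\ell t}x_{\ell t}^T=\Gr_\ell(T)$. Apply (M1) with $\beta=2/\lambda$ to
\[
X_t=(\Gr_\ell(T)+\lambda I)^{-1/2}(x_{\ell t}x_{\ell t}^T+\lambda I)(\Gr_\ell(T)+\lambda I)^{-1/2}.
\]
With probability at least $1-3/K$ we obtain $\Gr_\ell(T)\preceq2G_\ell$ for all $\ell$. On this event $T$ is feasible in step 3, so $\|T'-T\|_\square\le2\|\hat T-T\|_\square$.

The maximum defining $\|\cdot\|_\square$ is attained at one of $8^K$ triples of vectors with entries $\pm K^{-1/2}$. At each triple, the value of $\hat T$ is an average of $K^2$ independent variables in $[-1,1]$ whose mean is the value of $T$. Hoeffding's inequality and a union bound give $\E\|\hat T-T\|_\square\le C/\sqrt K$. Thus
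\[
\E|T(z_1,z_2,z_3)|\le\E|T'(z_1,z_2,z_3)|+C/\sqrt K .
\]

\emph{Bounding $T'$.} Write
\[
y_{\ell t}-\ip{x_{\ell t}}{a_\ell}=e_{\ell t}+\xi_{\ell t},\qquad e_{\ell t}=f(P_{\ell t},\nu_\ell-\bar\nu_\ell).
\]
Given steps 1--3, the $\xi_{\ell t}$ are independent, and are centred by~\eqref{eq:label}. Each is a centred average of $m\ge\gamma^{-2}$ independent variables in $[-1/\gamma,1/\gamma]$, so Hoeffding's lemma gives the hypothesis of (M2).

Lemma~\ref{lem:split}, applied to the vectors $x_{\ell t}/\sqrt K$, bounds both $K^{-1}\sum_tH_{\ell t}H_{\ell t}^T$ and $K^{-1}\sum_tH_{\ell t}^TH_{\ell t}$ by $I/2$. Using (M2) for the $\xi_{\ell t}$, and Cauchy--Schwarz and~\eqref{eq:pool} for the $e_{\ell t}$,
\begin{equation}
\E\,\Delta_\ell(a_\ell)\le\sqrt{\frac{\log(2K)}K}+\E\Big(\frac1{2K}\sum_te_{\ell t}^2\Big)^{1/2}\le C\sqrt{\frac{\log K}K}. \label{eq:fit}
\end{equation}
Since $a_3$ is feasible in step 4,
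\[
\|H(\cdot,\cdot,(G_3-\lambda I)z_3)\|=\Big\|\frac1K\sum_t\ip{x_{3t}}{z_3}H_{3t}\Big\|
\le\Delta_3(a_3)+\Delta_3(\tilde a_3)\le2\Delta_3(a_3),
\]
and similarly for the other two blocks. Lemma~\ref{lem:split}, applied to the single vector $\sqrt\lambda z_3$, gives $|H(z_1,z_2,z_3)|\le(2\lambda)^{-1/2}$. Substituting in~\eqref{eq:split},
\[
|T'(z_1,z_2,z_3)|\le2\sum_{\ell=1}^3\Delta_\ell(a_\ell)+3\sqrt{\lambda/2}.
\]
Together with~\eqref{eq:fit}, this proves the error bound. Taking $K=\lceil C\eps^{-2}\log(1/\eps)\rceil$ gives the bound on $N_b$.
\end{proof}

\subsection{Relating to lower bounds}

In this section binary answers are coded as $\pm1$, and $\psi$ is the error rate. We first reduce auditing to the problem of estimating the mean entry $\bar\Xi$ of a sign matrix $\Xi$ after its rows and columns have been randomly negated.

\begin{lemma}
\label{lem:reduce}
Let $b=2$, $r\ge3$, $\gamma\le1/8$ and $\rho=4\gamma$, and let $M$ be a power of two. To each $\Xi\in\{\pm1\}^{M\times M}$ and $\omega,\omega'\in\{\pm1\}^M$ we may associate a VA algorithm, and a distribution satisfying assumptions~\ref{asm:ci} and~\ref{asm:w}, with the following properties.
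\begin{enumerate}
\item The probbase and weights do not depend on $(\Xi,\omega,\omega')$.
\item The error rate is $1-(\pi_1+\pi_2)/2-c_\pi\bar\Xi$, where $c_\pi\in(0,1)$ depends only on $\pi$.
\item Let $\omega,\omega'$ be independent and uniform, and let $\zeta_i,\zeta'_t$ be independent signs of mean $\rho$. The output of any audit with $n$ interviews and $N$ calls can be simulated, to within total variation distance $n^2/M$, by a randomised procedure which sees only $N$ adaptively chosen entries of
\[
\Psi_{it}=\zeta_i\zeta'_t\,\Xi_{it}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $h,h'\in[-1/2,1/2]^r$ to be positive multiples of
\[
(1/\pi_1,\,-1/\pi_2,\,0,\dots,0)\quad\text{and}\quad(1,\,1,\,-(\pi_1+\pi_2)/\pi_3,\,0,\dots,0).
\]
Then
\begin{equation}
\sum_j\pi_jh_j=\sum_j\pi_jh'_j=\sum_j\pi_jh_jh'_j=0, \label{eq:orth}
\end{equation}
and $c_\pi:=\pi_1h_1h_1'=-\pi_2h_2h_2'>0$. Given $D=d_j$, draw $X\in\{\pm1\}^r$ and an unobserved sign $U$ with
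\[
\PP(X=x,U=u\mid D=d_j)=2^{-r-1}(1+\gamma x_j+uh_j).
\]
Independently draw a uniform index $J\in[M]$ and a uniform sign $R$, and put $U^*=U\omega_J$. The first block consists of $X$, the binary digits of $J$, and the two answers $R$ and $RU^*$. The second block is generated in the same way from $h'$ and $\omega'$, independently given $D$, and we mark its variables with primes.

The functions $X_j/\gamma$ and $X'_j/\gamma$ are weights. The distribution of $X$ given $D$ is fixed, as is that of $X'$, and every other answer is individually uniform given $D$. This proves the first claim.

The algorithm reads $J,J',U^*,U'^*$ from its input. It returns $d_1$ if
\[
U^*U'^*\omega_J\omega'_{J'}\Xi_{JJ'}=1,
\]
and $d_2$ otherwise. If an answer it needs is missing or $NA$, it returns $d_1$. On a real interview the displayed product is $UU'\Xi_{JJ'}$, whose mean given $D=d_j$ is $h_jh'_j\bar\Xi$. This proves the second claim.

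By~\eqref{eq:orth}, the probability that $(X,U,X',U')=(x,u,x',u')$ is proportional to
\[
\sum_j\pi_j(1+\gamma x_j)(1+\gamma x'_j)+u\gamma\sum_j\pi_jh_jx'_j+u'\gamma\sum_j\pi_jh'_jx_j .
\]
The first sum is at least $1/4$. Hence, given $(X,X')$, the pair $(U,U')$ has mass function $(1+ue+u'e')/4$, where $|e|,|e'|\le2\gamma$. Let $(\tilde U,\tilde U')$ instead have conditional mass function $(1+ue/\rho+u'e'/\rho)/4$, which is nonnegative. Multiplying $\tilde U$ and $\tilde U'$ by independent signs of mean $\rho$ recovers the conditional distribution of $(U,U')$.

Except with probability at most $n^2/M$, the $n$ sampled values of $J$ are distinct, as are those of $J'$. On that event we may generate the sample by setting $U=\tilde U\zeta_J$ and $U'=\tilde U'\zeta'_{J'}$ in each interview. Put $\tilde\omega_i=\omega_i\zeta_i$ and $\tilde\omega'_t=\omega'_t\zeta'_t$. These signs are uniform and independent of $(\zeta,\zeta')$ and of the variables $X,X',\tilde U,\tilde U',J,J',R,R'$ of all the interviews.

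Now $U^*=\tilde U\tilde\omega_J$ and $U'^*=\tilde U'\tilde\omega'_{J'}$. A simulator can therefore generate $\tilde\omega$, $\tilde\omega'$ and all the interviews without knowing $\Xi$, $\zeta$ or $\zeta'$. Since $\omega_i\omega'_t\Xi_{it}=\tilde\omega_i\tilde\omega'_t\Psi_{it}$, it can answer a call on any string by reading at most one entry of $\Psi$.
\end{proof}

The next lemma deals with adaptivity. It says that if two sets of measurement directions are nearly orthogonal to each other, it is hard to tell whether they are measuring the same vector or opposite vectors.

\begin{lemma}
\label{lem:adaptive}
Let $p_1,\dots,p_N,p'_1,\dots,p'_N\in\R^K$ be known, with $|\ip{p_t}{p'_i}|\le\kappa\le1/(2N)$ for all $i,t$. Let $\theta\sim\mathcal{N}(0,I)$. In each of $N$ rounds, a procedure adaptively chooses $(i,t)$ and observes $\ip\theta{p_t}$ and $\ip{\theta'}{p'_i}$, each with independent $\mathcal{N}(0,1)$ noise. Let $\PP_\sigma$ be the distribution of the observations when $\theta'=\sigma\theta$, for $\sigma=\pm1$. Then the total variation distance between $\PP_+$ and $\PP_-$ is at most $CN\kappa\sqrt{\log(2N)}$.
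\end{lemma}

\begin{proof}
We may take the procedure to be deterministic. Let $\PP_0$ correspond to $\theta'$ being an independent copy of $\theta$. Write $y,y'\in\R^N$ for the observations, and $P,P'$ for the matrices whose rows are the chosen vectors. These matrices are functions of $(y,y')$. Integrating out $\theta$ and $\theta'$ at fixed $(y,y')$ shows that each density is given by the usual Gaussian formula for a fixed design, evaluated at the realised $P,P'$.

Put $\Sigma=I+PP^T$ and $\Sigma'=I+P'P'^T$, and define
\[
\Gamma=\Sigma^{-1/2}PP'^T\Sigma'^{-1/2},\qquad
\Lambda=\begin{pmatrix}0&\Gamma\\ \Gamma^T&0\end{pmatrix},\qquad
v=\begin{pmatrix}\Sigma^{-1/2}y\\ \Sigma'^{-1/2}y'\end{pmatrix}.
\]
Then $\|\Lambda\|\le N\kappa\le1/2$, and
\[
\log\frac{d\PP_0}{d\PP_\sigma}=\tfrac12\log\det(I+\sigma\Lambda)+\tfrac12v^T\{(I+\sigma\Lambda)^{-1}-I\}v .
\]
Summing over $\sigma$ cancels the terms odd in $\Lambda$:
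\begin{align*}
\sum_\sigma\log\frac{d\PP_0}{d\PP_\sigma}
&=\tfrac12\log\det(I-\Lambda^2)+v^T\Lambda^2(I-\Lambda^2)^{-1}v\\
&\le\tfrac43|\Lambda v|^2\le\tfrac43\big(|P'\hat\theta|^2+|P\hat\theta'|^2\big).
\end{align*}
Here $\hat\theta=P^T\Sigma^{-1}y$ and $\hat\theta'=P'^T\Sigma'^{-1}y'$ are the posterior means of $\theta$ and $\theta'$ under $\PP_0$.

Fix $i$. Under $\PP_0$ the posterior of $\theta$ is Gaussian after every round. The successive posterior means of $\ip{p'_i}\theta$ form a martingale with conditionally Gaussian increments. The conditional variances of these increments sum to the total reduction in posterior variance, which is
\[
p_i'^TP^T\Sigma^{-1}Pp'_i\le|Pp'_i|^2\le N\kappa^2 .
\]
The associated exponential martingale gives $\E_0\exp(u\ip{p'_i}{\hat\theta})\le\exp(u^2N\kappa^2/2)$ for all real $u$. Hence
\[
\E_0|P'\hat\theta|^2\le N\,\E_0\max_i\ip{p'_i}{\hat\theta}^2\le CN^2\kappa^2\log(2N),
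\]
and the same bound holds for $P\hat\theta'$. Thus $\KL(\PP_0\|\PP_+)+\KL(\PP_0\|\PP_-)\le CN^2\kappa^2\log(2N)$. Pinsker's inequality completes the proof.
\end{proof}

\begin{lemma}
\label{lem:hard}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\rho,\delta\in(0,1/2]$ and $L=\log(1/(\rho\delta))$, and suppose that
\[
\delta^{-1}\ge C_0L^3,\qquad N\le c_0\min\{\rho^{-4}\delta^{-2},\ \rho^{-2}\delta^{-3}L^{-3}\},\qquad M\ge\max\{N,200/\delta^2\}.
\]
Then there are two distributions of $\Xi\in\{\pm1\}^{M\times M}$, indexed by $\sigma=\pm1$, such that $\sigma\bar\Xi>\delta$ with probability at least $0.98$. Moreover, for any procedure which adaptively reads $N$ entries of $\Psi$, the two distributions of its output are within total variation distance $0.1$.
\end{lemma}

\begin{proof}
\emph{Construction.} Let $K=\lfloor(c_1/(\delta L))^2\rfloor$, for an absolute constant $c_1$ fixed below. With $C_0$ large we have $K\ge\max\{L,1000\}$ and $K\ge c(\delta L)^{-2}$. Put
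\[
\beta^2=\rho^2/(80L),\qquad\theta\sim\mathcal{N}(0,I_K),\qquad a=\beta\theta/\sqrt K .
\]
By Chebyshev's inequality, the event $\mathcal{E}=\{\beta^2/2\le|a|^2\le2\beta^2\}$ has probability at least $1-8/K$.

Let $\varphi_a$ be the average of the densities of $\mathcal{N}(a,I)$ and $\mathcal{N}(-a,I)$. The density of $\mathcal{N}(a,I)$ is then $\varphi_a(z)(1+\tanh\ip za)$. Writing $\operatorname{clip}$ for truncation to $[-1,1]$, let $Q_a$ have density
\[
\varphi_a(z)\big\{1+\operatorname{clip}(\rho^{-1}\tanh\ip za)\big\}.
\]
This integrates to one, because $\varphi_a$ is even and the clipped term is odd. Given $\theta$, draw $z_i\sim Q_a$ and $z'_t\sim Q_{\sigma a}$ independently. Given these, let the $\Xi_{it}$ be independent signs with means $e^{-1}\sin(\ip{z_i}{z'_t}/\sqrt K)$.

Put $u_i=\zeta_iz_i$ and $u'_t=\zeta'_tz'_t$. Given these vectors, the $\Psi_{it}$ are independent signs with means $e^{-1}\sin(\ip{u_i}{u'_t}/\sqrt K)$. Given $\theta$, the density of $u_i$ is
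\[
\varphi_a(u)\big\{1+\rho\operatorname{clip}(\rho^{-1}\tanh\ip ua)\big\},
\]
which agrees with that of $\mathcal{N}(a,I)$ wherever $|\ip ua|\le\rho$. On $\mathcal{E}$ we have $|a|^2\le\rho/2$. A Gaussian tail bound then shows that the total variation distance between these two distributions is at most
\begin{equation}
\exp\{-\rho^2/(8|a|^2)\}\le(\rho\delta)^5. \label{eq:tv}
\end{equation}
The same holds for $u'_t$ and $\mathcal{N}(\sigma a,I)$.

\emph{Separation.} For independent $u\sim\mathcal{N}(a,I)$ and $u'\sim\mathcal{N}(\sigma a,I)$, integrating $\exp(\mathrm{i}\ip u{u'}/\sqrt K)$ first over $u'$ and then over $u$ gives
\[
\E\sin\frac{\ip u{u'}}{\sqrt K}=\sigma\Big(1+\frac1K\Big)^{-K/2}\exp\Big(-\frac{|a|^2}{K+1}\Big)\sin\frac{\sqrt K|a|^2}{K+1}.
\]
On $\mathcal{E}$, this has sign $\sigma$ and magnitude at least $c\beta^2/\sqrt K$. Since $\E(\Psi_{it}\mid\theta)=\rho^2\E(\Xi_{it}\mid\theta)$, it follows from~\eqref{eq:tv} that on $\mathcal{E}$
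\[
\sigma\,\E(\Xi_{it}\mid\theta)\ge\frac{c}{L\sqrt K}-4\rho^3\delta^5\ge2\delta ,
\]
once $c_1$ is small enough. Given $\theta$, entries sharing neither a row nor a column are independent, so $\bar\Xi$ has conditional variance at most $2/M$. Thus $\sigma\bar\Xi>\delta$ except with probability at most $8/K+2/(M\delta^2)\le0.02$.

\emph{Indistinguishability.} We may assume that no entry is read twice. Given $\theta$, the vectors of the rows not yet visited are independent, identically distributed and independent of everything seen so far, and likewise for columns. Renaming rows and columns in order of first use, we may therefore assume that only the first $N$ of each are visited.

By~\eqref{eq:tv}, at a cost of $8/K+2N(\rho\delta)^5$ in total variation under each hypothesis, we may take
\[
u_i=a+g_i,\qquad u'_t=\sigma a+g'_t ,
\]
where the $g_i,g'_t$ are independent standard Gaussian vectors, independent of $\theta$. We reveal all the $g_i$ and $g'_t$ to the procedure. With $p_t=\beta g'_t/K$ and $p'_i=\beta g_i/K$,
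\[
\frac{\ip{u_i}{u'_t}}{\sqrt K}=\frac{\ip{g_i}{g'_t}}{\sqrt K}+\Big(\ip\theta{p_t}+\frac{\sigma|a|^2}{\sqrt K}\Big)+\ip{\sigma\theta}{p'_i}.
\]
The first term is now known. When entry $(i,t)$ is requested, we reveal the second and third terms, each with independent $\mathcal{N}(0,1)$ noise. This is at least as informative as $\Psi_{it}$. Indeed $\E\sin(x+\xi)=e^{-1}\sin x$ for $\xi\sim\mathcal{N}(0,2)$, so a sign whose mean is the sine of the noisy total has the correct distribution.

Next delete the shift $\sigma|a|^2/\sqrt K$. By the chain rule given $\theta$, and convexity, the Kullback--Leibler divergence between the experiments with and without the shift is at most
\[
\frac{N\,\E|a|^4}{2K}\le\frac{3N\beta^4}{2K}\le CN\rho^4\delta^2\le Cc_0 .
\]

What remains is the experiment of Lemma~\ref{lem:adaptive}. Since $\log(2N)\le CL\le CK$, Bernstein's inequality and a union bound give $\max_{i,t}|\ip{g_i}{g'_t}|\le C\sqrt{KL}$ with probability at least $0.99$. On this event we may take $\kappa=C\beta^2\sqrt L\,K^{-3/2}$, and
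\[
N\kappa\sqrt{\log(2N)}\le CN\rho^2K^{-3/2}\le CN\rho^2\delta^3L^3\le Cc_0 .
\]
For small $c_0$, this also ensures that $\kappa\le1/(2N)$. Adding the contributions, the total variation distance between the two hypotheses is at most $16/K+0.01+C\sqrt{c_0}$, which is at most $0.1$ for small $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
For the lower bound we use a one-sided version of the construction in Lemma~\ref{lem:reduce}, which needs only $h$ and hence only two causes. The first block is unchanged. Every other block consists of a conditionally independent copy of $X$. For $\Xi\in\{\pm1\}^M$, the algorithm returns $d_1$ if $U^*\omega_J\Xi_J=1$, and $d_2$ otherwise. Its error rate is $1-(\pi_1+\pi_2)/2-\pi_1h_1\bar\Xi$.

Given the values $x^1,\dots,x^b$ of the copies of $X$, the mean of $U$ is
\[
\frac{\sum_j\pi_jh_j\prod_{\ell\ge2}(1+\gamma x^\ell_j)}{\sum_j\pi_j\prod_{\ell\ge1}(1+\gamma x^\ell_j)}.
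\]
Since $\sum_j\pi_jh_j=0$, this is at most $\rho:=C\gamma\le1/2$ in absolute value when $\gamma\le c$. We may thus again write $U=\tilde U\zeta_J$, with $\zeta_J$ of mean $\rho$ and independent of $\tilde U$ and the copies of $X$. The same simulation replaces the audit, up to total variation distance $n^2/M$, by a procedure which reads $N$ of the signs $\zeta_i\Xi_i$.

Let the $\Xi_i$ be independent with mean $2\sigma\eps/(\pi_1h_1)$, and take $M$ large. A successful audit then determines $\sigma$ with probability at least $0.6$. But the signs it reads are independent with mean $2\sigma\rho\eps/(\pi_1h_1)$, so the divergence between the two hypotheses is at most $CN\gamma^2\eps^2$. Pinsker's inequality gives $N\ge c\gamma^{-2}\eps^{-2}$.

For the upper bound let $r=2$, merge to two blocks, and take $j=1$ without loss of generality. The distribution of $A$ is
\[
\pi_1^{-1}\nu_1\otimes\nu_2+\pi_2^{-1}(\mu_1-\nu_1)\otimes(\mu_2-\nu_2).
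\]
Integrating $f$ and rearranging,
\[
F=\pi_1\pi_2\,\E f(A)+\pi_1\{f(\nu_1,\mu_2)+f(\mu_1,\nu_2)-f(\mu_1,\mu_2)\}.
\]
By~\eqref{eq:label}, each term has an unbiased estimate which uses one call and at most one weight. Averaging $\lceil C\gamma^{-2}\eps^{-2}\rceil$ copies suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\rho=4\gamma$ and $\delta=\eps/c_\pi$, so that $L\le\log(1/(\gamma\eps))$. If $\delta^{-1}<C_0L^3$, the claim follows from Theorem~\ref{thm:floor}.

Otherwise, suppose that an audit succeeds with $n$ interviews and with $N$ as in Lemma~\ref{lem:hard}. Take a power of two $M\ge\max\{100n^2,N,200/\delta^2\}$. Draw $\sigma$, $\omega$ and $\omega'$ uniformly, draw $\Xi$ as in Lemma~\ref{lem:hard}, and run the audit on the instance of Lemma~\ref{lem:reduce}. Guess $\sigma=1$ if $\hat\psi<1-(\pi_1+\pi_2)/2$, and $\sigma=-1$ otherwise.

This guess is correct with probability at least $2/3-0.02$. The simulator, which reads only $N$ entries of $\Psi$, is therefore correct with probability at least $2/3-0.03$. Lemma~\ref{lem:hard} limits that probability to $0.55$, a contradiction.
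\end{proof}

\subsection{Relating to robustness}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Under the hypotheses, the equalities in~\eqref{eq:target} and~\eqref{eq:label} hold to within $C\eta$ for functions bounded by $1$.

For $\hat F_2$, put $\alpha_1^*(y)=\E(w_2\mid Y=y)$ and $\alpha_2^*(z)=\E(w_1\mid Z=z)$. These are within $\eta$ of $\alpha_1$ and $\alpha_2$, and so are bounded by $2$. The vectors $\hat\phi$ and $\hat\chi$ are exactly unbiased when $\nu_\ell$ is replaced by $\alpha^*_\ell\mu_\ell$. The proof of Theorem~\ref{thm:two} uses only this unbiasedness, the independence of different interviews, and bounds on $f$, $w_\ell$ and $\alpha_\ell$. It therefore gives mean absolute error $C/k$ about $f(\alpha_1^*\mu_1,\alpha_2^*\mu_2)$, which is within $3\eta$ of $F$.

For $\hat F_3$, equation~\eqref{eq:label} is used in only two places. In step 5, each of the seven estimates acquires a bias of at most $C\eta$. In step 4, the conditional mean of $y_{\ell t}$ moves by at most $\eta$. Absorbing this change into $e_{\ell t}$ adds at most $\eta$ to~\eqref{eq:fit}. The rest of the proof is unchanged.
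\end{proof}

\begin{thebibliography}{99}

\bibitem[Anandkumar et~al.(2012)]{anandkumar12}
A.~Anandkumar, D.~Hsu and S.~M. Kakade. A method of moments for mixture models and hidden Markov models. \emph{Conference on Learning Theory}, 2012.

\bibitem[Blom(1976)]{blom76}
G.~Blom. Some properties of incomplete U-statistics. \emph{Biometrika}, 63, 1976.

\bibitem[Bonhomme et~al.(2016)]{bonhomme16}
S.~Bonhomme, K.~Jochmans and J.-M. Robin. Non-parametric estimation of finite mixtures from repeated measurements. \emph{Journal of the Royal Statistical Society B}, 78, 2016.

\bibitem[Bubeck et~al.(2016)]{bubeck16}
S.~Bubeck, J.~Ding, R.~Eldan and M.~Z. R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures \& Algorithms}, 49, 2016.

\bibitem[Byass et~al.(2019)]{byass19}
P.~Byass et~al. An integrated approach to processing WHO-2016 verbal autopsy data: the InterVA-5 model. \emph{BMC Medicine}, 17, 2019.

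\bibitem[Cand\`es and Plan(2011)]{candes11}
E.~J. Cand\`es and Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Transactions on Information Theory}, 57, 2011.

\bibitem[Dawid and Skene(1979)]{dawid79}
A.~P. Dawid and A.~M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics}, 28, 1979.

\bibitem[Donmez et~al.(2010)]{donmez10}
P.~Donmez, G.~Lebanon and K.~Balasubramanian. Unsupervised supervised learning I: estimating classification and regression errors without labels. \emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem[Frieze and Kannan(1999)]{frieze99}
A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.

\bibitem[Gopalan et~al.(2025)]{gopalan25}
P.~Gopalan, R.~Meka, P.~Raghavendra, M.~Singhal and A.~Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.

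\bibitem[Goreinov et~al.(1997)]{goreinov97}
S.~A. Goreinov, E.~E. Tyrtyshnikov and N.~L. Zamarashkin. A theory of pseudoskeleton approximations. \emph{Linear Algebra and its Applications}, 261, 1997.

\bibitem[Hanada and Futami(2026)]{hanada26}
K.~Hanada and F.~Futami. Noisy-label calibration with multiple unreliable labels. arXiv:2610.19543, 2026.

\bibitem[Kruskal(1977)]{kruskal77}
J.~B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra and its Applications}, 18, 1977.

\bibitem[Kuntz et~al.(2022)]{kuntz22}
J.~Kuntz, F.~R. Crucinio and A.~M. Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. \emph{Statistics and Computing}, 32, 2022.

\bibitem[Liley et~al.(2025)]{liley25}
J.~Liley, N.~Higgins and E.~Cowan. Calibration of answer probabilities in verbal autopsies by internal consistency. arXiv:2510.10065, 2025.

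\bibitem[Maia Polo et~al.(2024)]{polo24}
F.~Maia Polo, S.~Maity, M.~Yurochkin, M.~Banerjee and Y.~Sun. Weak supervision performance evaluation via partial identification. \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem[Natarajan et~al.(2013)]{natarajan13}
N.~Natarajan, I.~S. Dhillon, P.~Ravikumar and A.~Tewari. Learning with noisy labels. \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[Robins et~al.(1994)]{robins94}
J.~M. Robins, A.~Rotnitzky and L.~P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89, 1994.

\bibitem[Steinhardt and Liang(2016)]{steinhardt16}
J.~Steinhardt and P.~Liang. Unsupervised risk estimation using only conditional independence structure. \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[Tropp(2015)]{tropp15}
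J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8, 2015.

\end{thebibliography}

\end{document}
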